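# A Cube-Root Law for the Minimum AoI in an Overloaded Many-Source System With Packet Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ Poisson sources share one server at a fixed total load $\rho>1$. The service times are i.i.d. copies of a variable $S$ with mean one and finite moments of all orders. We minimize the average age of information (AoI) over all causal packet management policies, allowing preemption when $S$ is exponential. For identical sources and $N\to\infty$, the minimum is
$$\frac N2\Big(1+\frac1{\rho^2}\Big)+M\Big(\frac{(\rho-1)\,\mathbb E[S^2]}{\rho^2}\Big)^{2/3}N^{1/3}+o(N^{1/3}),$$
where $M=0.99619\ldots$ is the mean maximum of Brownian motion with parabolic drift. A source-aware index policy attains both terms with about $N^{1/3+\delta}$ buffer places, for any small $\delta>0$. No policy with $o(N^{1/3})$ places does so. For finitely many classes of sources with different rates and weights, we find the leading term and prove that the next one is again of exact order $N^{1/3}$.

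## I. Introduction

The age of information (AoI) of a source is the age of its newest packet held by the sink [1], [2]. When several sources overload a server, some packets must be discarded, and the choice determines the AoI.

Moltafet, Leinonen, and Codreanu [3], [4] introduced source-aware policies, which keep at most one packet per source. They computed the mean and the moment generating function of the AoI for two sources, and observed that the work grows exponentially with the number of sources. Gamgam and Akar [5] evaluate related policies numerically for more sources. These works compare given policies. They leave open how low the AoI can be, which policy gets there, and how much buffer it needs.

For random arrivals, policies within a constant factor of the optimum are known for every number of sources. The factor is 4 in a slotted model [6] and 3 in the non-preemptive M/G/1 model [7]. Saurav [7] identifies the main obstacle to improvement: no lower bound better than zero was known for the waiting time of packets under an optimal policy. Whittle indices [8] have been derived for random arrivals [9], [10]. Their first-order asymptotic optimality has been studied for sources that always have a fresh packet [11], [12]. Saurav and Vaze [13] solved the problem of one Poisson source with instantaneous transmissions at a fixed price. Our thresholds are theirs, and our leading term is what Whittle's relaxation gives when applied to their solution.

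This paper determines the cost of sharing the server, which the relaxation ignores. For many identical sources at a fixed load above one, the cost is an explicit constant times $N^{1/3}$. It is attained by a policy that ranks packets by
$$(\text{AoI of the source})-\rho\times(\text{age of the packet}).$$
For finitely many classes of sources, we determine the order of the cost and bound its constant on both sides.

Heuristically, a queue of length $Q$ adds about $Q$ to the AoI. Holding the queue at that length requires moving the admission threshold by a relative amount $1/Q$, which adds about $N/Q^2$. Kim and Randhawa [14] found the same cube-root balance in the dynamic pricing of queues. The constant $M$ is known from other problems about maxima of random processes [15]. Two further difficulties arise here. A policy may reorder and discard waiting packets, and the worth of a packet depends on the policy's earlier decisions.

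## II. System Model

There are $N$ independent sources in $K$ classes. Class $j$ has $p_jN$ sources, each with weight $w_j>0$ and Poisson arrivals of rate $\lambda_j=\rho_j/N$. The positive numbers $K,p_j,w_j,\rho_j$ are fixed as $N\to\infty$, and the load satisfies $\sum_jp_j\rho_j>1$. We write $n=N^{1/3}$.

The service times $S_1,S_2,\ldots$ are i.i.d. copies of $S>0$, independent of the arrivals. We assume that $\mathbb E[S]=1$ and that all moments of $S$ are finite, and we put $\sigma^2=\mathbb E[S^2]$.

Let $\Delta_i(t)$ be the AoI of source $i$, and let $j(i)$ be its class. The system starts empty with all ages zero. The cost of a policy $\pi$ is
$$\Delta^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^N w_{j(i)}\int_0^T\mathbb E[\Delta_i(t)]\,dt. \tag{1}$$

Let $\nu>0$ be the unique solution of
$$\sum_j\frac{p_j}{\gamma_j}=1,\qquad \gamma_j=\sqrt{\rho_j^{-2}+2\nu/w_j}, \tag{2}$$
and define
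$$\tau_j=\gamma_j-\frac1{\rho_j},\quad \theta_j=N\tau_j,\quad r_j=\frac{p_j}{\gamma_j},\quad b_j=w_j\tau_j,\quad m_j=\frac{r_j\rho_j^2}{w_j},$$
$$L=\sum_j\frac{p_jw_j}2\Big(\gamma_j+\frac1{\rho_j^2\gamma_j}\Big)=\sum_j(p_jw_j\gamma_j-\nu r_j). \tag{3}$$

Give each source $i$ of class $j$ a *timer* $\tilde\Delta_i(t)$ that grows at unit rate. An arrival that finds the timer above $\theta_j$ is *marked* and resets it to zero. The timers start independently from their stationary density
$$\min\{1,e^{-\lambda_j(x-\theta_j)}\}/(N\gamma_j),\qquad x\ge0. \tag{4}$$
They do not depend on the policy. The marked packets of class $j$ have total rate $r_j$, and replacing the ages by the timers in (1) gives $NL$.

A packet of source $i$ that arrives at time $s$ has *value* $y=y_j(\Delta_i(s))$, where
$$y_j(x)=(w_j/\rho_j)(x-\theta_j). \tag{5}$$

### A. Packet Management Policies

A policy knows the past arrivals and deliveries. It may store any number of packets, reorder or discard them, idle, and randomize. It may preempt only if $S$ is exponential. In either case we may take the $k$th delivery to occur when the total busy time reaches $S_1+\dots+S_k$. Let $\Delta^*=\inf_\pi\Delta^\pi$.

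To define the *index policy*, fix $\delta\in(0,1/10]$ and put
$$Y=n^{2+2\delta},\qquad B=\lceil N^{1/3+\delta}\rceil .$$
Choose a class $j$ that minimizes $b_j^2/m_j$, and call it the *regulated* class.

1. The server works without preemption in consecutive slots of one service time each. If no packet waits, it idles for an independent copy of $S$, which we call an *empty* slot.
2. From the other classes, only marked packets are admitted. They wait in a separate first-come first-served queue and have priority. A slot that they do not take is *free*.
3. An arrival of the regulated class is blocked if a packet of its source is in service. Otherwise it enters the buffer and replaces any waiting packet of its source. This is the rule of the non-preemptive policy in [4].
4. A waiting regulated packet of value $y$ and age $a$ has *index* $y-b_ja$. It is discarded as soon as its index is at most $-Y$. If more than $B$ regulated packets wait, the one with the lowest index is pushed out. Each free slot serves the one with the highest index.

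For identical sources ($K=1$, $w_1=1$, $\rho_1=\rho$), every slot is free, and the index equals $(\Delta_i(t)-\rho a-\theta_1)/\rho$.

### B. Summary of the Main Results

Let $W$ be a standard two-sided Brownian motion. By [15, Eqs. (1.8) and (2.5)], for $q>0$,
$$\mathbb E\max_{x\in\mathbb R}\big(\sigma W(x)-qx^2/2\big)=M\sigma^{4/3}q^{-1/3},\qquad M=0.9961930199\ldots \tag{6}$$

**Theorem 1.** *For identical sources with fixed load $\rho>1$, as $N\to\infty$,*
$$\Delta^*=\frac N2\Big(1+\frac1{\rho^2}\Big)+M\Big(\frac{\sigma^2(\rho-1)}{\rho^2}\Big)^{2/3}N^{1/3}+o(N^{1/3}). \tag{7}$$
*The cost of the index policy has the same expansion.*

*Proof.* This is Theorem 2 with $K=1$, where $\gamma_1=1$, $b_1=1-1/\rho$, and $m_1=\rho^2$. ∎

**Theorem 2.** *For $K$ fixed classes with load above one, as $N\to\infty$,*
$$M\sigma^{4/3}\Big(\frac{\min_jb_j^2}{\sum_jm_j}\Big)^{1/3}-o(1)\ \le\ \frac{\Delta^*-NL}{N^{1/3}}\ \le\ M\sigma^{4/3}\min_j\Big(\frac{b_j^2}{m_j}\Big)^{1/3}+o(1). \tag{8}$$
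*The cost of the index policy satisfies the upper bound.*

*Proof.* See Section IV-A for the lower bound and Section IV-C for the upper bound. ∎

**Theorem 3.** *In the setting of Theorem 2, let $\pi_N$ be policies that hold at most $B_N=o(N^{1/3})$ packets at a time. Then $(\Delta^{\pi_N}-NL)/N^{1/3}\to\infty$.*

*Proof.* See Section IV-B. ∎

## III. A Packet Loss Technique to Calculate the AoI

We first write the excess $\Delta^\pi-NL$ as a sum over packets. Let $y^\pm=\max\{\pm y,0\}$, and define
$$\varphi_j(a)=w_j\int_0^a(\tau_j-z/N)^+dz,$$
$$h_j(x)=\frac{w_jx}{\rho_j}+\varphi_j(x)=\nu N+y_j(x)-\frac{w_j}{2N}\big((\theta_j-x)^+\big)^2. \tag{9}$$
The two expressions in (9) have the same derivative, and both vanish at zero by (2). To a delivery that changes the AoI from $x$ to $x'$, assign $v=h_j(x)-h_j(x')-\nu N$.

**Lemma 1.** *Under any policy, for a source $i$ of class $j$,*
$$\mathbb E\Big[\frac{w_j}N\int_0^T\Delta_i\,dt+h_j(\Delta_i(T))\Big]=w_j\gamma_jT+\mathbb E\Big[\sum_{\rm arrivals}y^+-\sum_{\rm deliveries}(v+\nu N)\Big], \tag{10}$$
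*where the sums cover source $i$ in $[0,T]$. A packet of value $y$ delivered at age $a$ has $v\le y-\varphi_j(a)$. If no other packet of its source is delivered during its stay, then also*
$$v\ge y-b_ja-\rho_j^2(y^-)^2/(2w_jN). \tag{11}$$

*Proof.* We have $w_jx/N+h_j'(x)=w_j\gamma_j+\lambda_jy_j(x)^+$. Integrate this along $\Delta_i(t)$. The function $h_j(\Delta_i(t))$ drops by $v+\nu N$ at each delivery, and $\int\lambda_jy_j(\Delta_i)^+dt$ is the compensator of $\sum y^+$. This gives (10).

If the delivery lowers the AoI from $x$ to $a$, then (9) gives
$$v=y_j(x-a)-\varphi_j(a)-\frac{w_j}{2N}\big((\theta_j-x)^+\big)^2 .$$
Here $x-a$ is at most the AoI at the packet's arrival, with equality if no other delivery intervenes. Both bounds follow. If the delivery does not lower the AoI, then $v=-\nu N=y_j(0)-\varphi_j(\infty)\le y-\varphi_j(a)$. ∎

Next we turn sums over packets into integrals over time. Fix $b>0$. A packet of value $y$ that arrives at time $s$ has *key* $\kappa=s+y/b$. We say that it *crosses* time $u$ if either

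- $s\le u<\kappa$ and it is not delivered by time $u$, or
- $\kappa\le u$ and it is delivered after time $u$.

Checking the possible positions of $\kappa$ relative to the arrival and delivery times gives
$$b\int\mathbf 1\{\text{the packet crosses }u\}\,du=\begin{cases}y^+,&\text{if it is never delivered},\\ y^-+ba,&\text{if it is delivered at age }a.\end{cases} \tag{12}$$

We write $A(s,t]$ for the increment of a counting process $A$, and use three standard facts [16], [17].

- If $A$ has intensity $\alpha$ in a filtration $(\mathcal G_t)$, then $A(t_0,t]=\Pi(\int_{t_0}^t\alpha)$ for a unit Poisson process $\Pi$ independent of $\mathcal G_{t_0}$.
- A renewal process $R$ with increments distributed as $S$ satisfies the functional central limit theorem with variance $\operatorname{Var}S=\sigma^2-1$.
- An ordinary or stationary renewal process of rate one, whose increments have all moments finite, satisfies, uniformly in $s$,
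$$\mathbb E\sup_{x'\le x}|R(s,s+x']-x'|^{2k}\le C_k(1+x)^k. \tag{13}$$

Below, $c$ and $C$ denote positive constants that do not depend on $N$.

## IV. AoI Analysis Using the Packet Loss Technique

### A. Lower Bound for All Policies

In this subsection and the next, $b=\min_jb_j$ and $m=\sum_jm_j$. It suffices to consider a sequence of policies whose excess $\mathcal E=\Delta^\pi-NL$ is at most $C_0n$ for a constant $C_0$.

For a horizon $T$, "delivered" means delivered by time $T$. Define the *loss* of a packet to be $y^-+\varphi_j(a)$ if it is delivered at age $a$, and $y^+$ otherwise. Let $D(t)$ be the number of deliveries and $I(t)$ the idle time up to $t$.

Wald's identity, applied to the $S_k$ and to their squares at the index $D(T)+1$, gives $\mathbb E D(T)\le T-\mathbb EI(T)+O(\sqrt T)$. Since the cost is finite, $\sum_i\mathbb Eh_{j(i)}(\Delta_i(T))$ is bounded along some sequence $T\to\infty$. Summing (10) over the sources, we can therefore choose $T\ge N^3$ such that
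$$\mathbb E[\text{total loss}]+\nu N\,\mathbb EI(T)\le(\mathcal E+1)T. \tag{14}$$

Let $u$ be uniform on $[N^2,T-N^2]$ and independent of the system. Fix $U>0$ and put $t_0=u-Un^2$. Packets with value above $z$ arrive with intensity
$$\Lambda(t,z)=\sum_i\lambda_{j(i)}\mathbf 1\{y_{j(i)}(\Delta_i(t))>z\}.$$
The next lemma shows that, near time $u$, a good policy can shift this intensity but cannot change its slope in $z$.

**Lemma 2.** *We have $\Lambda(t_0,0)\to1$ in probability. For each fixed $C$, uniformly in $|x|\le U$ and $|z|\le Cn^2$,*
$$\mathbb E\big|\Lambda(u+n^2x,z)-\Lambda(t_0,0)+mz/N\big|=o(1/n). \tag{15}$$

*Proof.* We first show that the delivered and the marked packets nearly coincide. Put $\eta=n^{5/2}$, and call a packet *costly* if its loss exceeds $\eta$. By (14), the expected number of costly packets is $o(T)$. For some constant $C_1$, a packet that is not costly

- is delivered if it finds an AoI above $\theta_j+C_1\eta$;
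- is not delivered if it finds an AoI below $\theta_j-C_1\eta$;
- has age at most $C_1\eta$ at delivery, if it is delivered.

Cut the arrivals of each source into *clusters* at the gaps longer than $2\theta_j$. Call a cluster *bad* if it is the first of its source, or contains a costly packet, or contains two arrivals whose distance is within $C_1\eta$ of $0$ or of $\theta_j$. Otherwise call it *good*.

In a good cluster, a packet is delivered exactly when it is marked. Indeed, the first packet finds both the AoI and the timer above $2\theta_j$. By induction, each later packet finds the AoI equal to the timer and more than $C_1\eta$ away from $\theta_j$.

On the time scale $N$, the clusters of a source are i.i.d. before truncation at $T$. Their law does not depend on $N$, and their sizes are geometric. Since $\eta/N\to0$, the expected number of bad clusters in the system is $o(T)$. The expected sum of all squared cluster sizes is $O(T)$. By Cauchy–Schwarz, the expected number of packets in bad clusters is $o(T)$.

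Now let $t=u+n^2x$. For a source $i$ of class $j$, the event $y_j(\Delta_i(t))>z$ says that none of its packets that arrived in
$$J(t,z)=[t-\theta_j-\rho_jz/w_j,\ t]$$
has been delivered by time $t$. Let $\chi_i(t,z)$ indicate that none of them is delivered by time $T$. Let $\tilde\chi_i(t,z)$ indicate that none of them is marked.

Replacing the indicators in $\Lambda(t,z)$ by $\chi_i$ affects only sources with a packet that arrived in $[t-2\theta_j,t]$ and is delivered after $t$. Since $\min\{a,2\theta_j\}\le4\varphi_j(a)/b_j$, (14) shows that their expected number is $O(n)$.

Next compare $\chi_i(t,z)-\chi_i(t_0,0)$ with $\tilde\chi_i(t,z)-\tilde\chi_i(t_0,0)$. Both vanish unless source $i$ has an arrival in the symmetric difference of $J(t,z)$ and $J(t_0,0)$, which has length $O(n^2)$. All arrivals of source $i$ in the union of these intervals lie in one cluster, and the two differences agree if that cluster is good. So they disagree for $o(n^2)$ sources in expectation.

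Finally, given $u$, the variables $\tilde\chi_i(t,z)-\tilde\chi_i(t_0,0)$ are independent, and each is nonzero with probability $O(1/n)$. By (4), their sum over class $j$ has mean $-r_j\rho_jz/w_j+O(n)$ and standard deviation $O(n)$. Multiplying by $\lambda_j$ and summing over $j$ gives (15).

Similarly, $\chi_i(t_0,0)\ne\tilde\chi_i(t_0,0)$ for $o(N)$ sources in expectation. By (4) and the law of large numbers, $\sum_i\lambda_{j(i)}\tilde\chi_i(t_0,0)\to\sum_jr_j=1$. This proves the first claim. ∎

For a continuous function $f$ on $[-U,U]$, let $A^f$ count the packets whose arrival time $s$ and value $y$ satisfy $y>n^2f((s-u)/n^2)$. Put
$$X^f(x)=\frac{(A^f-D)(u+n^2x)-(A^f-D)(u)}n,\qquad d_N=n(\Lambda(t_0,0)-1).$$
Every subsequence has a further subsequence on which $d_N$ converges in law to some $d\in[-\infty,\infty]$. We work along such a subsequence.

**Lemma 3.** *Jointly with $d_N\Rightarrow d$, and in the uniform topology on $[-U,U]$,*
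$$X^f(x)-d_Nx+m\int_0^xf\ \Rightarrow\ \sigma W(x),$$
*where $W$ is independent of $d$.*

*Proof.* Let $\mathcal G_t$ be generated by the arrivals up to $t$, all service times, the policy's random choices, and $u$. Then $A^f$ is a time change of a unit Poisson process $\Pi$ independent of $\mathcal G_{t_0}$. By Lemma 2, its compensator measured from $u$ is
$$n^2x+n\Big(d_Nx-m\int_0^xf\Big)+o_P(n),$$
uniformly in $x$, and $d_N=o_P(n)$.

Let $k=D(t_0)+1$, and let $R'$ be the renewal process of $S_{k+1},S_{k+2},\ldots$. By causality, $R'$ is independent of $d_N$. Both are $\mathcal G_{t_0}$-measurable, so $d_N$, $R'$, and $\Pi$ are independent.

The count $D(t_0,t]$ differs by at most one from $R'((t-t_0-\xi)^+)$, where $\xi\ge0$ is at most $S_k$ plus the idle time in $[t_0,u+Un^2]$. By (14), this idle time has mean $O(1)$, and the server is idle at $t_0$ with probability $o(1)$. The probability that it is busy at $t_0$ with $S_k>\sqrt n$ is at most $C\,\mathbb E[S;S>\sqrt n]=o(1)$. Thus $\xi=o_P(n)$ uniformly in $t$.

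The functional central limit theorems for $\Pi$ and $R'$ now give the claim, with variance $1+\operatorname{Var}S=\sigma^2$. ∎

Take $f(x)=-bx$, so that $A^f$ counts the arrivals with key above $u$. Let $G_U(u)$ count the packets that cross $u$ and either arrive in $(u-Un^2,u]$ or are delivered in $(u,u+Un^2]$. Then
$$G_U(u)\ge n\sup_{|x|\le U}(-X^f(x)). \tag{16}$$
To see this, let $|t-u|\le Un^2$. If $t<u$, at least $A^f(t,u]-D(t,u]$ of the arrivals counted by $A^f(t,u]$ are undelivered at $u$, and they cross $u$. If $t>u$, each packet delivered in $(u,t]$ either is counted by $A^f(u,t]$ or crosses $u$.

A delivered packet is counted by $G_U(u)$ for a set of $u$ of length at most $2Un^2$. Also $\varphi_j(a)\ge(b-o(1))\min\{a,2Un^2\}$. Hence (12) and (14) give
$$\mathcal E+1\ge(1-o(1))\,b\,\mathbb EG_U(u).$$
By (16), Lemma 3, and Fatou's lemma, $\liminf\mathcal E/n\ge b\,\mathbb EF(d)$, where
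$$F(\beta)=\mathbb E\max_{|x|\le U}\big(\sigma W(x)-\beta x-mbx^2/2\big),\qquad F(\pm\infty)=\infty .$$
The function $F$ is convex and even, so $F(d)\ge F(0)$. This bound does not depend on the subsequence. Letting $U\to\infty$ and using (6) with $q=mb$ proves the lower bound in (8). ∎

### B. Lower Bound for Small Buffers

If Theorem 3 fails, then $\mathcal E\le C_0n$ along a subsequence, and Section IV-A applies. Fix $\zeta>0$, take $U=\zeta^{-2}$, and let $X^\pm$ be $X^f(U)$ for the constant functions $f=\pm\zeta$.

Consider the packets that arrive in $(u,u+Un^2]$. At least $nX^+-B_N$ of them have value above $\zeta n^2$ and are not delivered. At least $-nX^--B_N$ of them have value at most $-\zeta n^2$ and are delivered. Each packet of either kind has loss at least $\zeta n^2$.

By (14), the expected loss of all arrivals in this interval is at most $(C_0+o(1))Un^3$. Lemma 3 and Fatou's lemma therefore give
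$$C_0U\ \ge\ \zeta\,\mathbb E\big(|\sigma W(U)+dU|-m\zeta U\big)^+\ \ge\ \mathbb E\big(\sigma|W(1)|-m\big)^+ .$$
The second inequality uses convexity and symmetry in $d$, followed by Brownian scaling. The right side is a positive constant, while the left side tends to zero as $\zeta\to\infty$. This contradiction proves Theorem 3. ∎

### C. AoI Under the Index Policy

We drop the subscript of the regulated class from $p,\rho,\lambda,w,\gamma,\tau,\theta,r,b,m$ and $y(\cdot)$. Keys use this $b$, and $\Lambda(t,z)$ now sums over the regulated class only. A packet with key $\kappa$ has index $b(\kappa-t)$ at time $t$, so the policy ranks packets by key.

A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly in time. Appendix A proves the rough bound
$$\Pr\big(\max_i\Delta_i(t)>x\big)\le C_kN^2(N^2/x)^k\qquad\text{for all }t,x>0\text{ and }k\ge1. \tag{17}$$
Every moment of the ages is thus polynomially bounded in $N$. By Cauchy–Schwarz, events of negligible probability make negligible contributions to the expectations below.

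Fix a time $u\ge N^4$, and put
$$H=n^{2+\delta},\qquad \varepsilon=\delta/8,\qquad g=\rho Y/w .$$
Let $R$ count the starts of slots, $V$ the starts of free slots, and $\tilde A$ the marked arrivals of the other classes. The process $R$ is a renewal process independent of the arrivals.

For a level $k$, let $Q_k(t)$ count the waiting regulated packets with key above $k$. Let $A_k$ count the regulated arrivals with key above $k$ and value above $-Y$ whose source has no packet in service and none counted by $Q_k$. Its intensity is
$$\alpha_k(t)=\Lambda\big(t,\max\{b(k-t),-Y\}\big)+O(B/N). \tag{18}$$
Replacement raises a packet's key. Hence, before time $k+Y/b$, the process $Q_k$ is a queue of capacity $B$ with input $A_k$ and service opportunities $V$. We call $A_k-V$ its *net input*.

**Step 1: concentration.** Outside an event of negligible probability, the following hold throughout $[u-N^4,u+N^4]$.

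(a) The increments over $(s,t]$ of $\tilde A$, and of $A_k$ for all $k\in u+\mathbb Z$ in this range, are within $n^\varepsilon(1+\sqrt{t-s})$ of their compensators. The increment $R(s,t]$ is within the same distance of $t-s$.

(b) The intensity of $\tilde A$ is $1-r+O(n^{-7/5})$.

(c) For every $t$, at most $n^{8/5}$ regulated sources have arrivals in both $[t-\theta-g,t-\theta+g]$ and $[t-2g,t]$.

(d) Every interval of length $Nn^\varepsilon$ contains, for each source, an arrival followed by a gap longer than $N$.

(e) Every interval of length $N^2$ contains the start of a free slot.

For (a), use Bernstein's inequality for counting processes of bounded intensity, and (13). For (b), use Hoeffding's inequality for the independent timers. The count in (c) is binomial with mean $O(g^2/N)=O(n^{7/5})$. Statement (d) fails for a given interval and source with probability at most $e^{-cn^\varepsilon}$. Statement (e) follows from (23) in Appendix A. A union bound over a unit grid makes all of these uniform in time, since unit intervals contain $O(n^\varepsilon)$ arrivals.

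We work on this event, at times within $2N^3$ of $u$. By (a), slots last $O(n^{2\varepsilon})$. If the last free slot before $t$ started at $s$, the priority queue at $t$ has length $\tilde A(s,t]-R(s,t]$. By (a), (b), and (e), this length is $O(n^{2\varepsilon})$, so the increments of $V$ equal those of $R-\tilde A$ up to $O(n^{2\varepsilon})$. With $\omega(x)=n^{-7/5}x+n^{\delta/4}(1+\sqrt x)$, we obtain
$$V(s,t]=r(t-s)+O(\omega(t-s)),\qquad (A_k-V)(s,t]=\int_s^t(\alpha_k-r)+O(\omega(t-s)). \tag{19}$$
For $\beta\in\{\delta,2\delta\}$ and large $N$, we will use the elementary bounds
$$-cn^{\beta-1}x+C\omega(x)\le\begin{cases}C'n^{1-\beta+\delta/2},&x\ge0,\\-\tfrac c2n^{\beta-1}x,&x\ge n^2.\end{cases} \tag{20}$$

**Step 2: a free slot starting at $t$ serves a key above $t-H$.** Let $|z|\le Y$ and $x=\theta+\rho z/w$. A regulated source with AoI at most $x$ had a delivery in the last $x$ time units. By (19), there are at most $rx+O(n^{8/5})$ such sources. Since $\lambda(pN-r\theta)=r$,
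$$\Lambda(t,z)\ge r-mz/N-O(n^{-7/5}).$$

Take $k\in[t-H,t-H+1)$ in $u+\mathbb Z$. By (18), $\alpha_k\ge r+cn^{\delta-1}$ on $[t-H/2,t]$. By (19) and (20), the net input on this interval is at least $cn^{1+2\delta}$. On each subinterval it is at least $-Cn^{1-\delta/2}$, which exceeds $-B/2$.

If $Q_k$ does not overflow in the interval, the first bound gives $Q_k(t-)>0$. If it does, the second bound gives the same conclusion, counting from the last overflow. This proves the claim. In particular, no slot is empty.

**Step 3: the arrival intensity.** Let $z$ and $x$ be as in Step 2. Since no slot is empty, there are $rx+O(n^{8/5})$ regulated deliveries in $[t-x,t]$. At most $B+1$ of these packets arrived before $t-x$.

The arrival times of two delivered packets of one source are more than $\theta-g$ apart. So no source contributes three of the remaining packets, and a source that contributes two is counted in (c). Hence at least $rx-O(n^{8/5})$ sources have AoI at most $x$. Together with Step 2, this gives
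$$\Lambda(t,z)=r-mz/N+O(n^{-7/5}),\qquad|z|\le Y. \tag{21}$$

**Step 4: blocking and replacement cost $o(n)$.** Take $k\in[t+Y/b,t+Y/b+1)$ in $u+\mathbb Z$. By (18) and (21), $\alpha_k\le r-cn^{2\delta-1}$ before $t$. By (20), the net input over any interval of length $N$ before $t$ is below $-B$, so $Q_k$ empties in each such interval. Applying (20) from the last time it was empty shows that $Q_k=O(n^{1-3\delta/2})$ on $[t-N,t]$, and that $Q_k$ is zero at some time in $(t-n^2,t]$.

A packet of value above $3Y$ keeps an index above $2Y$ for $n^2$ time units. Apply the preceding statement at the end of that period. It shows that the packet is not pushed out, and that it enters service or is replaced within time $n^2$. It follows that only $O(n^{1-3\delta/2})$ such packets wait at any time.

Next, all ages at time $t$ are $O(Nn^\varepsilon)$. For a regulated source, take an arrival as in (d) in $[t-N-Nn^\varepsilon,t-N]$. There are three cases.

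- If its value is at most $3Y$, it found an AoI of order $N$.
- If it is blocked, the packet in service is delivered by $t$. That packet arrived at most $2Nn^\varepsilon$ earlier, since otherwise it would have been replaced.
- Otherwise the arrival itself is delivered by $t$.

For the other classes, (d) gives a marked packet in every interval of length $\theta_j+Nn^\varepsilon$. It is delivered before the next free slot, which by (19) starts within time $N$.

An arrival whose source already has a packet in the system causes the removal of one packet, whose value is at most its own. The positive values removed by blocking and replacement therefore accrue at rate at most
$$\Gamma(t)=\lambda\sum_{i}y(\Delta_i(t))^+,$$
summed over the regulated sources with a packet in the system.

The packet in service and the waiting packets of value above $3Y$ contribute $O(n^{1-3\delta/2+\varepsilon})$ to $\Gamma(t)$. Every other waiting packet has age at most $4Y/b$, so these packets contribute $O(BY/N)=O(n^{5\delta})$. Thus $\mathbb E\Gamma(u)=o(n)$.

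**Step 5: counting crossings.** Let $G(u)$ count the regulated packets that cross $u$ and are neither blocked nor replaced. By (17), the expected number of packets with key above $u$ that arrive before $u-N^3$ is negligible. We may therefore assume there are none.

By (18) and (21),
$$\alpha_u(s)=r+mb(s-u)/N+O(n^{-7/5})\qquad\text{for }|s-u|\le H,$$
and $\alpha_u(s)\le r-cn^{\delta-1}$ for $s\le u-H/2$. Put $X(t)=(A_u-V)(t)-(A_u-V)(u)$. By (19) and (20), all increments of $X$ in $[u-N^3,u+H]$ are at most $Cn^{1+2\delta}<B$, and $X(t)>0$ for $u-N^3\le t\le u-H$.

Hence $Q_u$ does not overflow in this range, and it is the reflection of $X$ at zero. In particular,
$$Q_u(u)=\sup_{u-H\le t\le u}(-X(t)).$$
The number of free slots in $(u,u+H]$ that find $Q_u=0$ is
$$\Big(\sup_{u\le t\le u+H}(-X(t))-Q_u(u)\Big)^+ .$$
By Step 2, no packet with key at most $u$ starts service between $u+H$ and $u+Y/b$, and no such packet waits after $u+Y/b$. So each packet counted by $G(u)$ is in service at $u$, is counted by $Q_u(u)$, or uses one of the slots just counted. Therefore
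$$G(u)\le1+\sup_{|t-u|\le H}(-X(t)). \tag{22}$$

Let $\Psi(t)$ be the compensated process of $A_u+\tilde A$, minus $R(t)-t$, normalized so that $\Psi(u)=0$. Since $n^{-7/5}H=o(n)$, we have
$$X(t)=\Psi(t)+mb(t-u)^2/(2N)+o(n)\qquad\text{uniformly for }|t-u|\le H.$$
In this range the intensity of $A_u+\tilde A$ is $1+o(1)$. As in Lemma 3, this process is a time change of a Poisson process independent of $R$. Hence $\Psi(u+n^2x)/n\Rightarrow\sigma W(x)$ on compact sets, for every choice of $u=u_N\ge N^4$.

Doob's inequality and (13) give $\mathbb E\sup_{|t-u|\le x}\Psi(t)^2\le C(1+x)$. This yields uniform integrability on $|t-u|\le Un^2$. For the remaining times, use dyadic blocks and the inequality $(x-q)^+\le x^2/(4q)$:
$$\mathbb E\sup_{Un^2\le|t-u|\le H}\Big(-\Psi(t)-\frac{mb(t-u)^2}{2N}\Big)^+\le\sum_{l\ge0}\frac{C\,2^lUn^2}{4^lU^2n}\le\frac{C'n}U .$$
Let $N\to\infty$ and then $U\to\infty$. By (22) and (6), uniformly in $u\ge N^4$,
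$$b\,\mathbb EG(u)\le M\sigma^{4/3}(b^2/m)^{1/3}n+o(n).$$

**Step 6: the total cost.** A source outside the regulated class has $\Delta_i\le\tilde\Delta_i$ unless it has a packet in the system. There are $O(n^{2\varepsilon})$ such sources, each with AoI $O(Nn^\varepsilon)$. So the other classes exceed their share of $NL$ by at most $O(n^{3\varepsilon})=o(n)$.

Now sum (10) over the regulated class, drop the terms $h\ge0$, divide by $T$, and let $T\to\infty$. Free slots have long-run rate at least $r$, and empty slots have negligible rate by Step 2. The terms $w\gamma$ and $\nu N$ therefore contribute at most $N(pw\gamma-\nu r)+o(1)$, which is this class's share of $NL$ up to $o(1)$.

The remaining terms are $y^+$ for each undelivered packet and $y^+-v$ for each delivered one. A delivered packet has $y^-<Y=o(N)$, so (11) gives $y^+-v\le(1+o(1))(y^-+ba)$. Blocked and replaced packets are covered by $\Gamma$, and all others by (12). For fixed $N$, (17) shows that the times before $N^4$, the packets present at $T$, and the parts of the integrals (12) beyond $T$ contribute $O(1)$ in expectation as $T\to\infty$. Hence
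$$\Delta^\pi-NL\le(1+o(1))\,b\sup_{u\ge N^4}\mathbb EG(u)+\sup_{u\ge N^4}\mathbb E\Gamma(u)+o(n).$$
Steps 4 and 5 now give the upper bound in (8). ∎

## V. Comparison With the Self-Preemptive and Non-Preemptive Policies

Consider identical sources, exponential service, and $\rho>1$. Extend the two policies of [4] to $N$ sources by keeping one packet per source, replacing packets in place, and serving in order of entry.

The number of sources without a packet in the system is a birth–death process. Its stationary law is the Poisson law of mean $N/\rho$, truncated at $N$. A source that enters therefore stays for a time $\theta+O(\sqrt N)$ in mean square, where $\theta=N(1-1/\rho)$.

Up to errors of this order, the age of a delivered packet is $a=\min\{E,\theta\}$, and the time until the source's next delivery is $Z=E'+\theta$. Here $E$ and $E'$ are independent exponential variables of rate $\rho/N$. The average AoI under either policy is thus
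$$\frac{\mathbb E[Z^2]/2+\mathbb E[aZ]}{\mathbb E[Z]}+o(N)=\frac N2\Big(1+\frac1{\rho^2}\Big)+\frac{1-e^{1-\rho}}{\rho}\,N+o(N).$$
At $\rho=2$ the leading term is about $0.941N$, whereas Theorem 1 gives a minimum of about $0.625N+0.628N^{1/3}$. For large $N$, these policies use $N$ places and exceed the minimum by about one half.

## VI. Conclusion

For identical Poisson sources at a fixed load above one, we found the first two terms of the minimum average AoI, a source-aware policy that attains them, and the exponent $1/3$ of the buffer size it requires. For several classes, the second term also has order $N^{1/3}$, but the two constants in (8) differ and the exact one remains open. The critical load $\rho=1$ and the variance-constrained problem proposed in [4] are not treated here.

## Appendix A: Proof of (17)

Let $x\ge N$. Suppose that no free slot starts in $(t-x,t]$, and let $s\le t-x$ be the start of the last one. It exists because the first slot is free. Then $\tilde A(s,t]\ge R(s,t]$.

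The rates of $\tilde A$ and $R$ are $1-r$ and $1$. So either $R$ or the marked process of some source deviates from its rate by a fixed fraction on $(s,t]$. Apply (13) to each of these renewal processes, on the time scale $N\gamma_j$ for the marked ones, and sum over dyadic ranges of $t-s$. This gives
$$\Pr(\text{no free slot starts in }(t-x,t])\le C_kN(N/x)^k. \tag{23}$$

Now let $x\ge3N$, and let $C_2$ be a large constant. Suppose that $t\ge C_2Nx$ and that every subinterval of $[t-C_2Nx,t]$ of length $x$ contains an arrival of each source and an entire free slot. We claim that all ages at time $t$ are at most $C_2Nx$.

For an unregulated class $j$, the ages are at most $\theta_j+2x$, because a marked packet is delivered before the next free slot. Suppose that a regulated source $i$ has $\Delta_i(t)>C_2Nx$. Put
$$t_1=t-(4N+4)x,\qquad k^*=t+(t-t_1)/(\rho\tau).$$
Call a regulated packet *old* if, when it arrives, the sink's time stamp for its source is earlier than $t_1$. Each source has at most one packet in the system at a time, so at most two of its old packets are delivered after $t_1$.

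A packet that arrives at time $s$ and finds AoI $\Delta$ has key $s+(\Delta-\theta)/(\rho\tau)$. So packets that arrive by $t$ and are not old have keys at most $k^*$. If $C_2$ is large, the packets of source $i$ that arrive in $[t_1,t]$ have keys above $k^*$. All packets of source $i$ up to time $t$ are old.

Split $[t_1,t]$ into $2N+2$ intervals of length $2x$. Source $i$ has an arrival in the first half of each. If that arrival is blocked, an old packet is in service. Otherwise the highest waiting key stays above $k^*$ until the next free slot, which then serves an old packet. The second half contains an entire free slot, so in both cases an old packet is delivered within the interval. This gives $2N+2$ deliveries of old packets after $t_1$, whereas at most $2N$ are possible. The claim follows.

Cover $[t-C_2Nx,t]$ by $O(N)$ consecutive intervals of length $x/3$. The supposition holds if each of them contains an arrival of every source and the start of a free slot. By (23) and the exponential tails of the interarrival times, this fails with probability at most $C_kN^2(N/x)^k$. If $t<C_2Nx$, the ages are below $C_2Nx$ trivially. Renaming $C_2Nx$ as $x$ proves (17) for $x\ge3C_2N^2$, and for smaller $x$ it is trivial. ∎
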